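# Whistleblower Deniability Without a Trusted Auditor

Claude

*Autonomous unpublished manuscript*

## Abstract

Richter and Kusner (2026) protect whistleblowers by making the sequence of audits differentially private. Their auditor is trusted with the raw reports, and they suggest local privacy as a way to remove that trust. We determine what this costs when everything the auditor sees must be $(\epsilon,\delta)$-private per report.

The *deficit* of an audit is the largest pending count minus the count of the audited target. With $C$ targets, horizon $T$ and fixed privacy parameters, the optimal worst-case expected average deficit is $(1+o(1))\,\sigma\sqrt{2C\ln C}$ as $C\to\infty$ and $T/C\to\infty$. Here $\sigma$ is the optimal noise level for a single count, which we compute when $\epsilon=0$ or $\delta=0$. Greedy auditing with slightly biased noise attains the bound, and no adaptive protocol improves its constant.

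For $\epsilon=0$, $\delta\le1/16$, $T\ge C$ and large $C$, we also find two quantities up to absolute constants: the optimal deficit at every expected report rate $V\ge1$ (assuming $C\ge\delta^{-2}$), and the lead needed for error probability $\beta\le1/4$ at each step.

## 1 Introduction

A whistleblower has to trust whoever holds the report. An auditor's records can be leaked, subpoenaed or read by an insider. A guarantee that covers only the public audit decisions says nothing about these events.

Richter and Kusner (2026) study an auditor who receives reports about $C$ targets and audits one target per step. An audit clears that target's pending reports. Their mechanism follows the largest count with noise polylogarithmic in the horizon $T$, but the auditor must keep secrets from one step to the next. They list this as a limitation and propose local differential privacy as a remedy. Their randomized-response baseline does not settle the matter: it stores exact counts, and they show that it barely improves on uniform auditing.

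The obvious approach is to add noise when reports arrive. The usual error bound for the resulting counters grows as $\sqrt{T\ln C}$, and error of order $\sqrt T$ is unavoidable for locally private counting (Beimel et al., 2008; Chan et al., 2012).

Auditing escapes this barrier because an audit erases a target's noise along with its reports. An overestimate is corrected by the audit it causes. An underestimate can persist, but a small upward bias keeps it under control. This removes the dependence on $T$. The remaining cost is polynomial in $C$, and our main result is that not even its leading constant can be improved.

#### Our contributions:

- **Generic mechanism (Sections 4–5).** Greedy auditing on upward-biased messages has an average deficit bounded independently of $T\ge C$. For $(0,1/k)$-privacy with integer $k\ge2$, the bound is $\sqrt{(k^2-1)\,C(\ln C+2)/6}$.
- **Sharp lower bound (Section 6, Theorem 4).** For fixed privacy parameters, this approach is optimal up to a factor $1+o(1)$ as $C\to\infty$ and $T/C\to\infty$. The lower bound allows adaptive messages and noise correlated across targets.
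- **Limited report volume (Section 6, Theorem 5).** With at most $V\ge1$ expected reports per step, the optimal deficit has order $\delta^{-1}\sqrt{\ln C\cdot\min\{C,\ \ln C+\delta V\}}$.
- **Mis-selection probability (Section 7, Theorem 6).** When $T\ge C/\beta$, error $\beta\le1/4$ at each step requires a lead of order $\delta^{-1}\sqrt{(C/\beta)\ln(C/\beta)}$, and such a lead suffices. We also give the order for shorter horizons.

The last two results assume $\epsilon=0$, $\delta\le1/16$ and $T\ge C\ge C_0$ for an absolute constant $C_0$. The volume result also assumes $C\ge\delta^{-2}$.

## 2 An Auditing Framework

We use the framework of Richter and Kusner. A *report stream* is $\mathbf R=(\mathbf r_1,\dots,\mathbf r_T)$, where the entry $r_{t,c}\in\mathbb N_0$ counts new reports about target $c\in[C]$ at time $t$. Two streams are *adjacent* if they differ by one in one entry. Streams, including random ones, are chosen in advance and independently of the mechanism's coins.

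**Definition 1 (Active counts and deficit).** Let $a_t$ be the target audited at time $t$. Let $\tau_c(t)$ be the last time before $t$ at which $c$ was audited, or $0$ if there is none. Put
$$n_{t,c}=\sum_{s=\tau_c(t)+1}^{t}r_{s,c},\qquad d_t=\max_c n_{t,c}-n_{t,a_t},\qquad \bar d_T=\frac1T\sum_{t=1}^T d_t .$$

Richter and Kusner use the average deficit $\bar d_T$ in their dynamic experiment, and the probability of missing the leader in their analysis. We treat both measures. The symbols $\gtrsim$ and $\asymp$ hide absolute constants.

## 3 A Threat Model Without a Trusted Auditor

**The adversary.** The adversary sees everything the auditor sees. Raw reports are visible only to an *intake*, which handles one timestep and then forgets it.

**Definition 2 (View privacy).** A mechanism starts with a public random value $y_0$. At time $t$ the intake sends a message $y_t\sim Q_t(\cdot\mid y_{<t},\mathbf r_t)$, and $a_t$ is a function of $y_{\le t}$. Messages range over countable sets and include any coins the auditor uses. The *view* is $Y=(y_0,\dots,y_T)$. The mechanism is *$(\epsilon,\delta)$-view-private* if
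$$\Pr_{\mathbf R}[Y\in A]\le e^\epsilon\Pr_{\mathbf R'}[Y\in A]+\delta$$
for all adjacent $\mathbf R,\mathbf R'$ and all events $A$.

The intake may use all earlier messages and the whole vector $\mathbf r_t$. Our lower bounds therefore also cover protocols in which each report is randomized separately when it is submitted.

**Remark 3.1 (Two leaks suffice).** Suppose an auditor sees raw reports but must withstand two snapshots of its memory at unannounced times. Let $y_t$ be its complete memory after step $t$, including $a_t$. For streams differing at time $t$, the other states have the same conditional law given $(y_{t-1},y_t)$. Privacy of each such pair thus implies view privacy, and our lower bounds apply. This observation is due to Amin, Joseph and Mao (2020) for $\delta=0$.

**The noise constant.** For a law $\pi$ on $\mathbb Z$, let $\mathrm{sd}(\pi)$ be its standard deviation and let
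$$\delta^\pm_\epsilon(\pi)=\sum_x\bigl(\pi(x)-e^\epsilon\pi(x\pm1)\bigr)_+ .$$

**Definition 3.** The constant $\sigma(\epsilon,\delta)$ is the infimum of $\sum_ip_i\,\mathrm{sd}(\pi_i)$ over finite mixtures $(p_i,\pi_i)$ such that each $\pi_i$ has a moment generating function finite near zero, and $\sum_ip_i\,\delta_\epsilon^\pm(\pi_i)\le\delta$ for both signs.

**Lemma 1 (Values of the constant).**

(a) On $(0,1]$, $\sigma(0,\cdot)$ is the piecewise linear function through the points $\bigl(1/k,\sqrt{(k^2-1)/12}\bigr)$, $k=1,2,\dots$

(b) For $\epsilon>0$, $\sigma(\epsilon,0)=1/(\sqrt2\sinh(\epsilon/2))$.

(c) If $(\epsilon,\delta)\ne(0,0)$, then $\sigma(\epsilon,\cdot)$ is right-continuous at $\delta$.

The proof is in Appendix A.

## 4 A Generic Optimistic Mechanism

Call a randomized map $r\mapsto y$ *$\lambda$-optimistic*, for $\lambda>0$, if $y$ has finite mean and $\mathbb E\,e^{\lambda(r-y)}\le1$ for every $r\in\mathbb N_0$.

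> **Algorithm 1: Optimistic Greedy Auditing**
>
> Start with $\tilde n_c=0$ for all $c$. At each time $t$:
> 1. The intake applies the map independently to each $r_{t,c}$ and sends the results $y_{t,c}$.
> 2. The auditor sets $\tilde n_c\leftarrow\tilde n_c+y_{t,c}$ for all $c$.
> 3. It audits some $a_t\in\arg\max_c\tilde n_c$ and sets $\tilde n_{a_t}\leftarrow0$.

This is the counter-and-restart rule of Richter and Kusner, applied to biased running sums.

**Proposition 2 (Utility).** With a $\lambda$-optimistic map, for every stream and every $T\ge C$,
$$\mathbb E\,\bar d_T\le\frac1T\sum_{t,c}\mathbb E[y_{t,c}-r_{t,c}]+\frac{\ln C+2}{\lambda}.$$

*Proof.* Define
$$U_{t,c}=\max_{0\le\ell\le t}\ \sum_{s=t-\ell+1}^t(r_{s,c}-y_{s,c}).$$
The exponentials of $\lambda$ times these sums form a nonnegative supermartingale in $\ell$, so $\Pr[U_{t,c}\ge x]\le e^{-\lambda x}$. Hence $\mathbb E\,U_{t,c}\le1/\lambda$ and $\mathbb E\max_cU_{t,c}\le(\ln C+1)/\lambda$.

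Let $e_{t,c}=\tilde n_c-n_{t,c}$ just before the audit at time $t$. Whatever the audit history, $e_{t,c}\ge-U_{t,c}$. The selection rule therefore gives
$$d_t\le e_{t,a_t}+\max_cU_{t,c}.$$
The sum $\sum_te_{t,a_t}$ contains every difference $y_{s,c}-r_{s,c}$ exactly once, except those after the last audit of $c$. The omitted differences for $c$ sum to at least $-U_{T,c}$. Thus
$$\sum_te_{t,a_t}\le\sum_{t,c}(y_{t,c}-r_{t,c})+\sum_cU_{T,c}.$$
Take expectations and use $C\le T$. ∎

## 5 Concrete Instantiations

**Corollary 3.** There are view-private mechanisms, not depending on $T$, with the following guarantees for all $T\ge C$.

(a) For fixed $(\epsilon,\delta)\ne(0,0)$ with $\delta<1$: $\ \mathbb E\,\bar d_T\le(1+o(1))\,\sigma(\epsilon,\delta)\sqrt{2C\ln C}$ as $C\to\infty$, on every stream.

(b) For $(0,1/k)$ with integer $k\ge2$: $\ \mathbb E\,\bar d_T\le\sqrt{(k^2-1)\,C(\ln C+2)/6}$, on every stream.

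(c) For $(0,\delta)$ with $0<\delta<1$: $\ \mathbb E\,\bar d_T\le2\sqrt{V(\ln C+2)/\delta}+(\ln C+2)/\delta$, on every random stream with at most $V$ expected reports per step.

*Proof.* (a) Take a mixture as in Definition 3 and publish an index $i\sim p$ as $y_0$. Let $v$ be the variance of $\pi_i$. If $v=0$, send exact counts, which gives zero deficit. Otherwise let $\xi$ be a centered sample from $\pi_i$ and put $\psi(\lambda)=\ln\mathbb E\,e^{-\lambda\xi}$. Send
$$y=r+\xi+\psi(\lambda)/\lambda,\qquad \lambda=\sqrt{2(\ln C+2)/(vC)} .$$
For large $C$ this map is well defined and $\lambda$-optimistic. Given $i$, the values $y_{t,c}$ are independent, and one report shifts one of them by one. Averaging over $i$ gives $(\epsilon,\delta)$-view privacy.

Since $\psi(\lambda)=(1+o(1))v\lambda^2/2$, Proposition 2 gives $(1+o(1))\sqrt{2vC\ln C}$. Average over $i$ and let the mixture approach the infimum.

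(b) Use the uniform law on $k$ consecutive integers, so $v=(k^2-1)/12$. The function $\ln(\sinh x/x)-x^2/6$ is decreasing for $x>0$. Hence
$$\psi(\lambda)=\ln\frac{\sinh(k\lambda/2)}{k\sinh(\lambda/2)}\le\frac{v\lambda^2}2,$$
and Proposition 2 gives $\sqrt{2vC(\ln C+2)}$.

(c) Forward each report independently with probability $\delta$ and audit greedily. An additional report changes the view with probability at most $\delta$.

For the analysis, fix $x>0$ and put $\lambda=\delta(1-e^{-x})$. Rescale the messages to $y=(x/\lambda)\,\mathrm{Bin}(r,\delta)$, which changes no decision. Then $\mathbb E\,e^{\lambda(r-y)}=(e^\lambda(1-\lambda))^r\le1$. Since $\lambda\ge\delta x/(1+x)$, we have $\mathbb E[y-r]\le xr$. Proposition 2 gives $Vx+(1+1/x)(\ln C+2)/\delta$. Optimize over $x$. ∎

## 6 Optimality of the Deficit Guarantees

### 6.1 The sharp constant

Let $D(C,T)$ be the infimum of $\sup_{\mathbf R}\mathbb E\,\bar d_T$ over all $(\epsilon,\delta)$-view-private mechanisms.

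**Theorem 4 (Optimal deficit).** Fix $\epsilon\ge0$ and $0\le\delta<1$, not both zero. As $C\to\infty$, uniformly over $T\ge C$,
$$1-\frac{C}{3T}-o(1)\ \le\ \frac{D(C,T)}{\sigma(\epsilon,\delta)\sqrt{2C\ln C}}\ \le\ 1+o(1).$$

*Proof sketch.* We make the auditor serve large groups of targets in rotation. Between its turns, each target collects almost $C$ independent random entries. Given the view, its count remains uncertain by about $\sigma\sqrt C$.

Two difficulties remain: these uncertainties may be correlated across targets, and the auditor chooses the order of service. We handle both by revealing the true counts in the *reverse* of the audit order. Each newly revealed count has probability well above $1/C$ of exceeding its conditional mean by almost $\sigma\sqrt{2C\ln C}$. The running maximum has only limited room to grow, so it must typically exceed that mean by this amount already. The running maximum minus the new count is a lower bound on the deficit. Appendix C gives the full proof. ∎

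**Remark 6.1 (Explicit values).** Let $C\to\infty$ and $T/C\to\infty$. The optimum is asymptotic to $\sqrt{(k^2-1)\,C\ln C/6}$ under $(0,1/k)$-privacy. It is asymptotic to $\sqrt{C\ln C}/\sinh(\epsilon/2)$ under pure $\epsilon$-privacy.

### 6.2 Limited report volume

Define $D_V(C,T)$ in the same way, with the supremum taken over random streams having at most $V$ expected reports per step. Privacy is still required on all streams.

**Theorem 5 (Dependence on volume).** There is an absolute constant $C_0$ with the following property. If $\epsilon=0$, $0<\delta\le1/16$, $V\ge1$ and $T\ge C\ge\max\{C_0,\delta^{-2}\}$, then
$$D_V(C,T)\asymp\begin{cases}\delta^{-1}\ln C,& V\le\delta^{-1}\ln C,\\[2pt] \sqrt{V\ln C/\delta},&\delta^{-1}\ln C\le V\le C/\delta,\\[2pt] \delta^{-1}\sqrt{C\ln C},& V\ge C/\delta.\end{cases}$$

The proof is in Appendix D.

**Remark 6.2 (When no intake is needed).** Whistleblowers can run the mechanism of Corollary 3(c) themselves, by tossing a coin before filing. Under the assumptions of Theorem 5, this is optimal up to a constant factor whenever $V\le C/\delta$.

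## 7 The Mis-selection Probability

**Definition 4 (Required lead).** A mechanism is *$(\Delta,\beta)$-accurate* if, for every stream and every $t\le T$, the following event has probability at most $\beta$: at time $t$ some target leads all others by at least $\Delta$ and is not audited. Let $\Delta^*$ be the least positive integer $\Delta$ for which a $(0,\delta)$-view-private, $(\Delta,\beta)$-accurate mechanism exists.

**Theorem 6 (Optimal lead).** There is an absolute constant $C_0$ with the following property. If $0<\delta\le1/16$, $0<\beta\le1/4$ and $T\ge C\ge C_0$, then
$$\Delta^*\asymp\frac1\delta\min\Bigl\{L^*,\sqrt{L^*\ln(C/\beta)}\Bigr\},\qquad L^*=\min\{T,\,C/\beta\}.$$

The proof is in Appendix E.

**Remark 7.1 (Comparison with a trusted auditor).** The error bound of Richter and Kusner has Gaussian decay in their effective gap. Without trust, the best guarantee available at arbitrarily long horizons decays only as $C/(\delta\Delta)^2$, up to a logarithmic factor.

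## 8 Limitations

First, the lower bounds concern large $C$, and we have not optimized $C_0$. When $T$ is comparable to $C$, Theorem 4 leaves a factor of up to $3/2$. Second, the streams that give the sharp constant contain batches of order $T^2$ reports. For limited volume we determine only the order of the deficit. Third, privacy is per report, and streams do not react to audits. Finally, the additive-noise mechanisms trust the intake for the duration of one timestep.

## 9 Related Work

**Private auditing.** The framework, the two utility measures, the counter-and-restart rule and the question of an untrusted auditor all come from Richter and Kusner (2026). We know of no earlier characterization of the utility achievable in their framework without a trusted auditor.

**Local privacy and pan-privacy.** Beimel, Nissim and Omri (2008) and Chan, Shi and Song (2012) prove square-root lower bounds for locally private sums. Conditional independence of the inputs given the view (Lemma 7) is a standard tool in that literature. Ullman (2018) gives tight bounds for a single locally private selection. These bounds do not directly apply here, because the auditor's own decisions determine which sums matter. Amin et al. (2020) relate repeated intrusions to local privacy.

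**Noise design and optimism.** Optimality for a single count was established for geometric noise by Ghosh, Roughgarden and Sundararajan (2009), and for uniform noise by Geng and Viswanath (2016). Lemma 1 is the version of these facts that we need. Forwarding each record with probability $\delta$ is standard; see Observation 8 of Cohen et al. (2024). Optimistic estimates are familiar from bandit algorithms (Auer et al., 2002).

**Cup games.** Emptying one container per step is the cup-flushing game, which goes back to Dietz and Sleator (1987). Jasińska, Kuszmaul and Lee (2026) study its backlog under adversarial multiplicative errors in the observed fills. In our setting the designer chooses the observation channel, subject to privacy.

## 10 Conclusion

Removing the trusted auditor need not make the average deficit grow with time. On unrestricted streams with many targets, the long-run cost is asymptotically $\sigma\sqrt{2C\ln C}$, and independent biased noise attains it. Sharp constants for limited volume and for the mis-selection probability remain open.

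## A Proof of Lemma 1 (Values of the Constant)

**(a)** Let $g$ be the stated piecewise linear function. The uniform law on $k$ consecutive integers has $\delta_0^\pm=1/k$. Mixing two neighboring values of $k$ gives $\sigma(0,\cdot)\le g$.

The slope of $g$ on $[1/(k+1),1/k]$ is $-k(k+1)\theta_k/\sqrt{12}$, where
$$\theta_k=\sqrt{(k+1)^2-1}-\sqrt{k^2-1}\in[1,\,1+2/k].$$
The magnitude of the slope increases with $k$, so $g$ is decreasing and convex.

Any law $\pi$ is a mixture of the uniform laws on its superlevel sets. The random size $J$ of the set satisfies $\mathbb E[1/J]=\max_x\pi(x)\le\delta_0^+(\pi)$. A uniform law on $k$ distinct integers has variance at least $(k^2-1)/12$. The law of total variance and Jensen's inequality give
$$\mathrm{sd}(\pi)\ge\mathbb E\,g(1/J)\ge g(\delta_0^+(\pi)).$$
Applying Jensen's inequality to the mixture in Definition 3 proves $\sigma(0,\cdot)\ge g$.

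**(b)** Put $\alpha=e^{-\epsilon}$. The law $\nu(x)\propto\alpha^{|x|}$ has $\delta^\pm_\epsilon=0$ and variance
$$v=\frac{2\alpha}{(1-\alpha)^2}=\frac1{2\sinh^2(\epsilon/2)}.$$
Let $\pi$ have $\delta^\pm_\epsilon=0$ and finite variance. Translate it by an integer so that its mean $\mu$ lies in $[-\frac12,\frac12]$.

The ratio $\pi/\nu$ is nondecreasing away from zero on each side. Hence $\pi$ is a mixture of $\nu$ and of $\nu$ conditioned on half-lines $\{x\ge j\}$ or $\{x\le-j\}$ with $j\ge1$. Under $\nu$ we have $\mathbb E(X-\mu)^2\ge v$. Under a half-line law,
$$\mathbb E(X-\mu)^2\ge\sum_{i\ge0}(1-\alpha)\alpha^i\bigl(i+\tfrac12\bigr)^2=v+\tfrac14 .$$
So $\pi$ has variance at least $v$.

**(c)** The function $\sigma(\epsilon,\cdot)$ is finite and convex on $(0,\infty)$, and hence continuous there. It remains to treat $\delta=0<\epsilon$.

Suppose $\delta^\pm_\epsilon(\pi_n)\to0$ and the variances are bounded. After integer translations, a subsequence converges in total variation to a law with $\delta_\epsilon^\pm=0$. By Fatou's lemma and the proof of (b), $\liminf\mathrm{sd}(\pi_n)\ge\sqrt v$.

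In a mixture admissible for $\delta$, components of total weight at least $1-2\sqrt\delta$ have $\delta^\pm_\epsilon\le\sqrt\delta$ for both signs. Thus $\liminf_{\delta\downarrow0}\sigma(\epsilon,\delta)\ge\sqrt v$. Monotonicity gives the reverse inequality. ∎

## B Tools for the Lower Bounds

In Lemmas 7 and 8, the entries $r_{t,c}$ are independent and finitely supported, and the mechanism is $(\epsilon,\delta)$-view-private.

**Lemma 7 (Conditional independence).** Condition on $Y$ and on the values of any set of entries whose indices are determined by $Y$. Then $\mathbf r_1,\dots,\mathbf r_T$ are independent.

*Proof.* Fix $Y=y$. The prior, the likelihood $\prod_tQ_t(y_t\mid y_{<t},\mathbf r_t)$ and the indicator of the further conditioning all factor over $t$. ∎

**Lemma 8 (Remaining uncertainty).** Fix $(t,c)$, and let $O$ be a function of $Y$ and the entries other than $r_{t,c}$.

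(a) If $r_{t,c}$ is uniform on $\{0,\dots,W-1\}$, then $\mathbb E\,\mathrm{sd}(r_{t,c}\mid O)\ge\sigma(\epsilon,\delta+1/W)$.

(b) If $\epsilon=0$ and $r_{t,c}=uB$ with $u\in\mathbb N$ and $B\sim\mathrm{Bern}(\rho)$, then $\mathbb E\,\bigl|\Pr[B=1\mid O]-\rho\bigr|\le2\rho(1-\rho)u\delta$.

*Proof.* Let $P_x$ be the law of $O$ given $r_{t,c}=x$. The other entries are independent of $r_{t,c}$, so $P_x$ and $P_{x+1}$ satisfy the privacy inequality in both directions.

(a) The posterior $\pi_O$ satisfies
$$\mathbb E\,\delta_\epsilon^+(\pi_O)=\frac1W\Bigl[1+\sum_{x=0}^{W-2}\sum_o\bigl(P_x(o)-e^\epsilon P_{x+1}(o)\bigr)_+\Bigr]\le\delta+\frac1W ,$$
and likewise for the other sign. By Carathéodory's theorem, a finite mixture of these posteriors has the same expectations of $\delta_\epsilon^+$, $\delta_\epsilon^-$ and $\mathrm{sd}$. Apply Definition 3.

(b) By Bayes' rule, the left side equals $2\rho(1-\rho)\,d_{\mathrm{TV}}(P_0,P_u)$. The triangle inequality bounds this distance by $u\delta$. ∎

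We use Kolmogorov's lower exponential bound (Ledoux and Talagrand, 1991, Lemma 8.1) in the following form.

**Lemma 9.** For each $\gamma>0$ there is $K=K(\gamma)$ with the following property. Let $X$ be a finite sum of independent $[0,b]$-valued variables, and let $s$ be its standard deviation. If $z\ge K$ and $s\ge Kbz$, then
$$\Pr[X\ge\mathbb EX+zs]\ge e^{-(1+\gamma)z^2/2}.$$

**Lemma 10 (Running maximum).** Let $X_1,\dots,X_h$ be bounded and adapted to a filtration $(\mathcal F_j)$, and put $M_j=\max_{i\le j}X_i$. Suppose that, given $\mathcal F_{j-1}$, the variable $X_j$ is a finite sum of independent $[0,b]$-valued variables and has standard deviation $s_j$. Then for $z\ge K=K(\gamma)$,
$$\sum_{j=1}^h\mathbb E[M_j-X_j]\ \ge\ z\sum_{j=2}^h\mathbb E\,s_j-hKbz^2-e^{(1+\gamma)z^2/2}\,\mathbb E[M_h-M_1].$$

*Proof.* Fix $j\ge2$ and write $\mathbb E'$ for expectation given $\mathcal F_{j-1}$. Put $p=e^{-(1+\gamma)z^2/2}$ and $q=z(s_j-Kbz)$. We claim that
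$$\mathbb E'[M_j-X_j]\ge q-\mathbb E'[M_j-M_{j-1}]/p .$$
If $q\le0$, the left side is nonnegative and the right side is nonpositive. If $q>0$, Lemma 9 gives
$$\mathbb E'[M_j-M_{j-1}]=\mathbb E'(X_j-M_{j-1})_+\ge p\,(\mathbb E'X_j+q-M_{j-1}).$$
The claim follows because $M_j\ge M_{j-1}$. Take expectations and sum over $j$. ∎

## C Proof of Theorem 4 (Optimal Deficit)

The upper bound is Corollary 3(a). For the lower bound, fix $\gamma>0$ and integers $G,W\ge2$. Put
$$h=\lfloor C/G\rfloor,\qquad H=2WT^2,\qquad \sigma'=\sigma(\epsilon,\delta+1/W),\qquad z=\frac{\sqrt{2\ln C}}{1+\gamma}.$$

**Step 1: The stream.** Form $G$ groups of $h$ targets. Divide time into $\lfloor T/h\rfloor$ phases of $h$ steps, assigned to the groups in rotation. Leftover targets and leftover steps receive no reports.

At the first step of a phase, each member of its group receives $H$ reports, and it receives nothing else during that phase. At every step of the phase, each member of every other group receives an independent uniform entry from $\{0,\dots,W-1\}$.

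For a member of the group of phase $i$, its *load* is the sum of its random entries since the group's previous phase, or since the start. The load has $A_i=h\min\{i-1,G-1\}\le C$ terms.

**Step 2: Reduction to running maxima.** Call an execution *orderly* if every phase audits each member of its group exactly once. For a given phase, list the group as $c_1,\dots,c_h$. Use the reverse of the audit order if the execution is orderly, and a fixed order otherwise. This list is a function of $Y$.

Let $X_j$ be the load of $c_j$ and let $M_j=\max_{l\le j}X_l$. We claim that in every execution
$$\sum_td_t\ \ge\ \sum_{\text{phases}}\ \sum_{j=1}^h(M_j-X_j).\tag{1}$$

In an orderly execution, the targets $c_1,\dots,c_j$ have counts $H+X_1,\dots,H+X_j$ when $c_j$ is audited. This gives (1).

In any other execution, consider the first step that departs from orderly behavior. It audits a target with at most $WT$ reports while another has at least $H$. That single deficit is at least $WT^2$, which bounds the right side of (1).

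**Step 3: Conditional standard deviations.** Fix a phase $i\ge2$. Let $\mathcal F_j$ be generated by $Y$ and all entries of $c_1,\dots,c_j$. By Lemma 7, the hypothesis of Lemma 10 holds with $b=W$.

For a member $c$ of the group, let $O_c$ consist of $Y$ and all entries of the targets listed before $c$. On the event $\{c_j=c\}$, which is determined by $Y$, conditioning on $O_c$ is the same as conditioning on $\mathcal F_{j-1}$. With $t$ ranging over the $A_i$ load steps, Cauchy–Schwarz gives
$$\sum_{j=1}^hs_j=\sum_c\Bigl(\sum_t\mathrm{Var}(r_{t,c}\mid O_c)\Bigr)^{1/2}\ge A_i^{-1/2}\sum_{c,t}\mathrm{sd}(r_{t,c}\mid O_c).$$
By Lemma 8(a), $\sum_j\mathbb E\,s_j\ge\sigma'h\sqrt{A_i}$.

**Step 4: One phase.** We have $s_1\le W\sqrt C$. Unconditionally, the loads of the group's members are identically distributed sums of at most $C$ independent $[0,W]$-valued variables. Hoeffding's lemma bounds their expected range, so
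$$\mathbb E[M_h-M_1]\le W\sqrt{2C\ln C}.$$
For large $C$, Lemma 10 now gives
$$\sum_j\mathbb E[M_j-X_j]\ge z\sigma'h\sqrt{A_i}-zW\sqrt C-hKWz^2-C^{1/(1+\gamma)}\,W\sqrt{2C\ln C}.$$
The three subtracted terms are $o(h\sqrt C)$, uniformly in $i$ and $T$. The inequality also holds for $i=1$, where $A_1=0$.

**Step 5: Summation.** If step $t$ lies in phase $i$, then $A_i\ge\min\{t,C\}-h-G$. Fewer than $h$ steps lie outside all phases. Hence
$$\sum_ih\sqrt{A_i}\ \ge\ \sum_{t=1}^T\sqrt{\min\{t,C\}}-T\sqrt{h+G}-h\sqrt C\ \ge\ T\sqrt C\Bigl(1-\frac C{3T}-\frac2{\sqrt G}-o(1)\Bigr).$$
By (1), some fixed stream in the support satisfies
$$\mathbb E\,\bar d_T\ge\frac{\sigma'\sqrt{2C\ln C}}{1+\gamma}\Bigl(1-\frac C{3T}-\frac2{\sqrt G}-o(1)\Bigr)-o(\sqrt C).$$
Finally let $\gamma\to0$ and $G,W\to\infty$. Lemma 1(c) gives $\sigma'\to\sigma(\epsilon,\delta)$. ∎

## D Proof of Theorem 5 (Dependence on Volume)

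The upper bounds follow from Corollary 3(c) and from Corollary 3(b) with $k=\lceil1/\delta\rceil$.

For the lower bounds, put $u=\lfloor1/(16\delta)\rfloor\asymp1/\delta$, so that $u\delta\le1/16$. Both constructions use $\lfloor T/C\rfloor\ge T/(2C)$ independent blocks of $C$ steps, with no reports afterwards. Each report is cleared at most once, so
$$\sum_t\max_cn_{t,c}\le\sum_td_t+\sum_{t,c}r_{t,c}.\tag{2}$$

### D.1 One report per step forces deficit of order $u\ln C$

**Step 1: The stream.** Put $L=\lfloor C/4\rfloor$, $k=\lfloor(\ln C)/8\rfloor$ and $q=L/(Cku)$. In each block, *mark* each target independently with probability $q$. A marked target receives $u$ reports at each step of a uniformly random $k$-subset of the first $L$ steps. Each step has at most one report in expectation.

Fix a block. Call a target *unvisited* if it is not audited in the first $2L$ steps of the block. At least $C/2$ targets are unvisited. Let $Z$ be the number of marked unvisited targets.

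**Step 2: Places where reports could hide.** Let $\mathbf e_c$ be the $c$-th unit vector, and define
$$\Lambda_{t,c}=\frac{Q_t(y_t\mid y_{<t},\mathbf r_t+u\mathbf e_c)}{Q_t(y_t\mid y_{<t},\mathbf r_t)}.$$
This is the likelihood ratio of the entire view when $u$ reports are added at $(t,c)$. Hence $\mathbb E(1-\Lambda_{t,c})_+\le u\delta$, and so $\Pr[\Lambda_{t,c}<1/2]\le1/8$.

Call $c$ *obscure* if $\Lambda_{t,c}\ge1/2$ for at least half of the first $L$ steps. By Markov's inequality, each target is obscure with probability at least $3/4$. The number $J$ of obscure unvisited targets therefore satisfies
$$\mathbb E\bigl[J\,\mathbf 1_{Z=0}\bigr]\ge\frac C2\Pr[Z=0]-\frac C4 .$$

**Step 3: Marking one more target.** Take an outcome $(\mathbf R,Y)$ with $Z=0$ and an obscure unvisited target $c$, which is necessarily unmarked. Mark $c$ at any $k$ of the first $L$ steps that have $\Lambda_{t,c}\ge1/2$, and keep $Y$ unchanged.

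The likelihood factors over time, so the new outcome has at least $q\binom Lk^{-1}2^{-k}$ times the probability of the old one. Since $k\le L/6$, there are at least $3^{-k}\binom Lk$ choices of steps. The new outcome determines $c$ as its only marked unvisited target, so it also determines the chosen steps and the old outcome. Summing over all choices gives
$$1\ge q\,6^{-k}\,\mathbb E\bigl[J\,\mathbf 1_{Z=0}\bigr].$$
We have $6^k\le C^{0.23}$ and $u\le\sqrt C$, so $qC6^{-k}\to\infty$ uniformly. Thus $\Pr[Z=0]\le2/3$ for $C\ge C_0$.

If $Z\ge1$, the largest count is at least $ku$ at steps $L+1,\dots,2L$ of the block. By (2),
$$\mathbb E\,\bar d_T\ge ku/30-1\gtrsim u\ln C.$$

### D.2 Volume $uN$ forces deficit of order $u\sqrt{N\ln C}$

Here $K_1\ln C\le N\le C/2$, where $K_1$ is a large absolute constant. We measure counts and deficits in units of $u$.

**Step 1: The stream.** Put $\rho=N/C$, $L=\lfloor C/12\rfloor$ and $h=\lfloor C/3\rfloor$. In the first $L$ steps of a block, all entries are independent $\mathrm{Bern}(\rho)$ units. The other steps are *silent* and have no reports.

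**Step 2: Reduction to running maxima.** Fix a block. Rank all targets by their first audit among the first $2h$ silent steps, placing unaudited targets last in a fixed order. For $j\le h$, let $c_j$ be the target of rank $2h+1-j$. Let $X_j$ be its count at the first silent step, and let $M_j=\max_{l\le j}X_l$.

We claim that the block's total deficit is at least $\sum_j(M_j-X_j)$. Suppose $m$ of these $2h$ audits repeat an earlier one among them, and put $m'=\min\{m,h\}$.

- For $j>m'$, the first silent audit of $c_j$ has deficit at least $M_j-X_j$.
- The targets $c_1,\dots,c_{m'}$ are not audited in these steps. Each repeat audits an empty target and so has deficit at least $M_{m'}$. The repeats therefore cover the terms with $j\le m'$.

This proves the claim. Also, no $c_j$ is audited during the first $h$ silent steps, so
$$M_h-M_1\le\frac1h\sum_{t\in\text{block}}\max_cn_{t,c}.\tag{3}$$

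**Step 3: Conditional standard deviations.** Define $\mathcal F_j$ and $O_c$ as in Appendix C, with $O_c=Y$ when $c$ is not on the list. Each $X_j$ sums the entries of $c_j$ over an interval determined by $Y$. By Lemma 7, Lemma 10 applies with $b=1$.

Put $\bar s^2=L\rho(1-\rho)\asymp N$. With $t$ ranging over the first $L$ steps of the block, put
$$\Sigma_c=\sum_t\bigl|\Pr[r_{t,c}\ne0\mid O_c]-\rho\bigr|.$$
Lemma 8(b) gives $\mathbb E\,\Sigma_c\le\bar s^2/8$.

The function $x(1-x)$ is $1$-Lipschitz on $[0,1]$. So if $c_j$ is not audited in the first $L$ steps, then $s_j^2\ge\bar s^2-\Sigma_{c_j}$, and hence $s_j\ge\bar s-\Sigma_{c_j}/\bar s$. At least $h-1-L\ge C/4-2$ indices $j\ge2$ qualify. Thus
$$\sum_{j\ge2}\mathbb E\,s_j\ge\bar s\,(C/8-2).$$

**Step 4: Summation.** Apply Lemma 10 with $\gamma=1$ and $z=\frac12\sqrt{\ln C}$. For large $K_1$, its first two terms together are $\gtrsim C\sqrt{N\ln C}$. Sum over blocks and use (2) and (3). For an absolute $\kappa>0$,
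$$\mathbb E\,\bar d_T\ge\kappa\sqrt{N\ln C}-\frac{C^{1/4}}h\bigl(\mathbb E\,\bar d_T+N\bigr).$$
Since $N\le C$, we have $C^{1/4}N/h=O(C^{-1/4}\sqrt N)$. So $\mathbb E\,\bar d_T\gtrsim\sqrt{N\ln C}$ in units of $u$.

To finish the proof of Theorem 5, take $N=\min\{V/u,\,C/2\}$. If $N\ge K_1\ln C$, use D.2. Otherwise $\delta V=O(\ln C)$, and D.1 gives the stated order. ∎

## E Proof of Theorem 6 (Optimal Lead)

### E.1 Upper bound

Add independent centered uniform noise on $k=\lceil1/\delta\rceil$ consecutive points to every entry. Put $P=\lceil2/\beta\rceil$ and choose a public uniform residue modulo $P$. At times with that residue, audit the targets in round-robin order. At all other times, audit the largest noisy active count. This mechanism is $(0,\delta)$-view-private.

A fixed step is a round-robin step with probability at most $\beta/2$. Every active count has at most $L'=\min\{T,CP\}\le3L^*$ terms. Apply the maximal form of Hoeffding's inequality to the noise sums running backwards from time $t$, and take a union bound over targets. With probability at least $1-\beta/2$, all noisy counts at time $t$ have error below $k\sqrt{L'\ln(4C/\beta)/2}$. The errors are also always below $kL'/2$. A lead of twice the smaller bound suffices.

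### E.2 Lower bound

Take a $(0,\delta)$-view-private, $(\Delta,\beta)$-accurate mechanism. Put
$$u=\Bigl\lfloor\frac1{16\delta}\Bigr\rfloor,\qquad s=\Bigl\lceil\frac\Delta u\Bigr\rceil,\qquad C'=C-1,\qquad L=\min\Bigl\{T-1,\Bigl\lfloor\frac{C'}{20\beta}\Bigr\rfloor\Bigr\}\asymp L^* .$$

**Step 1: The streams.** At each time $t\le L$, target $C$ receives $uL+\Delta$ reports. Every other target $c$ receives $uB_{t,c}$ reports, where the $B_{t,c}$ are independent fair bits. Target $C$ thus leads by at least $\Delta$ at each of these times.

Let $H=L(uL+\Delta)$. In *world $0$*, each $c<C$ receives $H-u\sum_tB_{t,c}$ reports at time $L+1$, and target $C$ receives none. *World $c$* is the same, except that $c$ receives $us$ additional reports at time $L+1$. If $c$ was not audited earlier, it then leads by at least $\Delta$.

Accuracy bounds the expected number of audits of targets $c<C$ up to time $L$ by $\beta L\le C'/20$. By Markov's inequality we can fix $c<C$ such that
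$$\Pr[c\text{ is audited by time }L]\le\tfrac18,\qquad \Pr_{\text{world }0}[a_{L+1}=c]\le\tfrac2{C'} .$$

**Step 2: Fair bits remain.** Let $O$ consist of the view up to time $L$ and the bits of all targets other than $c$. Apply Lemmas 7 and 8(b) to the first $L$ steps. Given $O$, the bits of $c$ are independent, with means $\pi_t$ satisfying $\mathbb E|2\pi_t-1|\le1/16$.

A $\mathrm{Bern}(\pi_t)$ variable is a mixture of a constant, with weight $|2\pi_t-1|$, and a fair bit. Add these mixture labels to $O$, and let $F$ be the number of fair bits. Then $\Pr[F<L/2]\le1/8$. The event
$$\mathcal E=\{F\ge L/2\text{ and }c\text{ is not audited by time }L\}$$
is determined by $O$ and has probability at least $3/4$.

Given $O$, the sum $B$ of the fair bits has the $\mathrm{Bin}(F,\frac12)$ mass function $f$. There is a function $\varphi$, depending on $O$, such that the conditional probability of $a_{L+1}=c$ given $(O,B)$ is $\varphi(B)$ in world $0$ and $\varphi(B-s)$ in world $c$. Therefore
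$$\mathbb E\,\varphi(B)\le2/C',\qquad\mathbb E\bigl[\mathbf 1_{\mathcal E}\,(1-\varphi(B-s))\bigr]\le\beta.\tag{4}$$

**Step 3: Shifting the binomial.** Suppose $s\le L/10$. On $\mathcal E$ we then have $w:=s+\sqrt F\le F/4$, provided $C_0$ is large.

Within distance $w$ of $F/2$, consecutive values of $f$ differ by a factor of at most $1+8w/F$. The set $I=\{b:|b-F/2|\le\sqrt F\}$ has $f$-mass at least $3/4$ by Chebyshev's inequality. Since $8sw/F\le24s^2/L+4$, every $b\in I$ satisfies
$$f(b\pm s)\ge f(b)/\Lambda,\qquad\Lambda:=\exp(24s^2/L+4).$$
Using each sign together with (4) gives
$$\beta\ \ge\ \frac1\Lambda\,\mathbb E\Bigl[\mathbf 1_{\mathcal E}\sum_{b\in I}f(b)(1-\varphi(b))\Bigr]\ \ge\ \frac{9/16-2/C'}{\Lambda},$$
$$\frac9{16}-\beta\ \le\ \mathbb E\Bigl[\mathbf 1_{\mathcal E}\sum_{b\in I}f(b)\,\varphi(b-s)\Bigr]\ \le\ \frac{2\Lambda}{C'} .$$
Hence $\Lambda^2\gtrsim C/\beta$, and so $s\gtrsim\sqrt{L\ln(C/\beta)}$ for $C\ge C_0$.

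Whether or not $s\le L/10$, we obtain $s\gtrsim\min\{L,\sqrt{L\ln(C/\beta)}\}$. In particular $s\ge2$, so $\Delta>u(s-1)\ge us/2$. Since $u\asymp1/\delta$ and $L\asymp L^*$, the theorem follows. ∎
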